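# Regenerative Dirichlet Mixtures: Adaptive Posterior Rates for the Whole Law of a Stationary Markov Process

Claude

*Autonomous unpublished manuscript*

We construct a Dirichlet process mixture prior under which every draw is a strictly stationary Markov process on $\mathbb R^d$, not necessarily reversible, with explicit transition and stationary densities. The atoms of the mixing measure are finite paths. Suppose that the data come from a geometrically mixing stationary Markov process of order $q$ with stretched-exponential tails, whose log transition density is $\beta$-Hölder with polynomially growing local norms. We prove that the posterior then contracts at the rate $n^{-\beta/(2\beta+d(q+1))}$, up to a logarithmic factor, although the prior does not depend on $q$, $\beta$ or $n$. The exponent is minimax. The rate holds in Ornstein's metric with Hamming cost, so it controls the stationary density and the forecast distributions at all horizons simultaneously. Neither a compact state space nor uniform ergodicity is required.

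*Keywords:* adaptation, Dirichlet process mixture, Ornstein metric, Poincaré inequality, regeneration, stationary Markov model.

## 1. Introduction

Bayesian mixture models for time series face a choice between stationarity and flexibility. A common construction takes a mixture for the density of two consecutive observations and conditions on the first. If the two marginals of the mixture agree, the chain has an explicit stationary density. Antoniano-Villalobos and Walker [1] achieve this with symmetric normal kernels, which force the chain to be reversible. DeYoreo and Kottas [3] and Heiner and Kottas [12] give up the stationarity constraint in order to fit more general dynamics. The purpose of this paper is to show that, for smooth geometrically mixing processes, an explicit stationary mixture costs at most a logarithmic factor in the rate of convergence.

Our starting point is the work of Chae and Walker [2]. For symmetric and copula-based kernels, they prove posterior consistency when the truth is itself a mixture. To reach general transition densities they turn to non-symmetric normal mixtures, whose stationary density is not explicit. For these they prove consistency in the average $L_1$ distance between transition densities. That result assumes a compactly supported truth, a Doeblin condition and an extremely thin prior tail for the bandwidth. They leave open the construction of a prior with nearly optimal rates on an unbounded state space.

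There is also the question, prominent in [2, 23], of which metric to use. A stationary model is usually chosen for its long-run statements, and an average one-step distance does not control these. For example, let the truth be i.i.d. standard normal, and consider the chain whose bivariate density is
$$
\tfrac12\phi(x)\phi(y)+\tfrac12\phi(x-a)\phi(y-a). \tag{1.1}
$$
As $a\to\infty$, its transition density converges to the true one in $L_1$, averaged over the true stationary law. Yet half of its stationary mass escapes to infinity. A prior should exclude such nearly closed regions while still approximating the chains of interest.

We address both questions with one construction. A Dirichlet process is placed on finite paths, which we call words. Independent words are concatenated and perturbed by normal noise, and the model is the Markov process with the resulting stationary marginal. There are three main conclusions.

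- Every draw has an explicit stationary density and satisfies a Poincaré inequality whose constant is bounded in terms of its order and the word length (Theorem 2.1).
- This inequality, together with mixing of the truth, converts an average one-step error into a bound in Ornstein's metric between the laws of the entire processes (Theorem 3.1).
- Under the mixing, tail and smoothness conditions (**E**), (**T**) and (**S**) below, the posterior contracts in this metric at the minimax rate up to logarithms, adaptively in both smoothness and order (Theorems 4.1 and 4.2).

Posterior consistency for Markov models was studied in [2, 23]. Ghosal and van der Vaart [9] obtain rates when the transition densities are bounded above and below by multiples of a fixed function of the next state. For independent observations, adaptive rates for normal mixtures are due to [13, 21], and to Norets and Pati [17] for conditional densities with bounded covariates. Lacour [14] and Sart [20] give adaptive frequentist estimators of a transition density on a compact set, and Xu [25] transfers one-step errors to finite horizons. Estimation in Ornstein's metric has been studied for finite alphabets in [19, 22]. We know of no earlier adaptive posterior rate for a mixture Markov model with an explicit stationary density, even for the one-step error. Techniques taken from other work are credited where they are used.

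Section 2 introduces the model and the prior. Section 3 treats the metric and gives a general contraction theorem, and Section 4 contains the adaptive rate and the lower bound. The proofs are collected in Section 5.

We use the following notation. Write $x_{i:j}=(x_i,\dots,x_j)$, let $|\cdot|$ be the Euclidean norm, and let $Q_u$ be the cube $[-u,u]^k$ in whichever dimension is relevant. The $N(0,\sigma^2I)$ density is $\phi_\sigma$, with $\phi=\phi_1$. Measures are identified with their densities. We put $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$ and $d_H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and $K$ is the Kullback–Leibler divergence. For probability measures, $d_H^2/2\le\|\mu-\nu\|\le d_H$. Constants, including those implicit in $\lesssim$, depend only on the hyperparameters and on the quantities $d,q,\beta,A$ below. The notation $\tilde O(a_n)$ means $O(a_n\log^Cn)$ for such a constant $C$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$.

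## 2. Model and prior

### 2.1. Regenerative normal mixtures

A *word* is a finite sequence $\theta=(z_1,\dots,z_\ell)$ of *letters* in $\mathbb R^d$, with length $\ell=\ell(\theta)\ge1$. Let $W$ be a probability measure on words with finite mean length $m(W)$. Draw $\theta_1,\theta_2,\dots$ independently from $W$ and write their letters one after another as $Y_1,Y_2,\dots$. For $k\geq 1$, define a probability measure on $\mathbb R^{dk}$ by
$$
S_W^k(B)=\frac1{m(W)}\,\mathbb E\sum_{t=1}^{\ell(\theta_1)}1\{Y_{t:t+k-1}\in B\}. \tag{2.1}
$$
Only the first $k$ words enter this expression.

Given a law $P$ on words, let $P_\sigma$ be the law obtained by adding independent $N(0,\sigma^2I_d)$ noise to each letter. Then $S^k_{P_\sigma}$ has the density
$$
g^k_{P,\sigma}(x_{1:k})=\int\prod_{i=1}^k\phi_\sigma(x_i-y_i)\,dS_P^k(y_{1:k}). \tag{2.2}
$$
The parameter of the model is $\omega=(\sigma,p,P)$, where $p\ge1$ is the order. Its transition density is
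$$
f_\omega(y|x)=\frac{g^{p+1}_{P,\sigma}(x,y)}{g^p_{P,\sigma}(x)},\qquad x\in\mathbb R^{dp},\ y\in\mathbb R^d. \tag{2.3}
$$
Let $\mathbb P_\omega$ be the law of the Markov process with this transition density and initial density $g^p_{P,\sigma}$.

For $p=1$, the two densities in (2.3) are given by
$$
\begin{aligned}
m(P)\,g^1_{P,\sigma}(x)&=\int\sum_{t\le\ell}\phi_\sigma(x-z_t)\,dP,\\
m(P)\,g^2_{P,\sigma}(x,y)&=\int\sum_{t<\ell}\phi_\sigma(x-z_t)\phi_\sigma(y-z_{t+1})\,dP+\int\phi_\sigma(x-z_\ell)\,dP\int\phi_\sigma(y-z_1)\,dP .
\end{aligned}
$$
This is a non-symmetric normal mixture in the sense of [2], but its two marginals always agree. Words of length one give an i.i.d. normal mixture. A single word of three distinct letters already gives a non-reversible chain.

***Theorem* 2.1.** Suppose that $P$ is supported on words of length at most $L$. Then $\mathbb P_\omega$ is strictly stationary, and $X_{1:k}$ has density $g^k_{P,\sigma}$ for $k\le p+1$. Moreover, every bounded measurable $\psi:\mathbb R^{dp}\to\mathbb R$ satisfies
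$$
\operatorname{Var}_\omega\psi(X_{1:p})\le(pL)^2\,\mathbb E_\omega\{\psi(X_{1:p})-\psi(X_{2:p+1})\}^2. \tag{2.4}
$$

The constant in (2.4) does not involve the bandwidth or the positions of the letters. This is what excludes the behavior in (1.1).

### 2.2. Prior

Put $L(\sigma)=\lceil\log^3(e+1/\sigma)\rceil$. Let $G_L$ be the law of a word whose length is uniform on $\{1,\dots,L\}$ and whose letters are independent $N(0,I_d)$. For fixed $a_1,a_2,\alpha>0$, the prior $\Pi$ is
$$
\sigma^{-2}\sim\operatorname{Gamma}(a_1,a_2),\qquad p\,|\,\sigma\sim\operatorname{Uniform}\{1,\dots,L(\sigma)\},\qquad P\,|\,\sigma,p\sim\operatorname{DP}(\alpha,G_{L(\sigma)}). \tag{2.5}
$$
The posterior $\Pi^n$ is computed from the exact stationary likelihood of $X_{1:n}$, which is explicit for every order. We write $\mathbb P^n$ for the law of $X_{1:n}$ under a process law $\mathbb P$.

The construction places no restriction on the support beyond stationarity.

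***Proposition* 2.2.** Let $p\ge1$, and let $g_0$ be the density of $p+1$ consecutive terms of any stationary process. For every $\epsilon>0$, the prior gives positive probability to the parameters of order $p$ with $\|g^{p+1}_{P,\sigma}-g_0\|<\epsilon$.

The representation of a recurrent chain by independent blocks is classical. It underlies the de Finetti theorem of Diaconis and Freedman [4] and the splitting technique of Nummelin [18]. Dirichlet processes on words over a finite alphabet are used for text segmentation in [10]. Here the words only parametrize a stationary marginal, and the likelihood remains that of an ordinary Markov process.

## 3. Posterior contraction with the Ornstein metric

The true law $\mathbb P_0$ is that of a stationary Markov process $(X_t)_{t\in\mathbb Z}$ of order $q\ge1$, with a Lebesgue transition density $f_0$. Its absolute regularity coefficient $b(k)$ is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws.

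### 3.1. Ornstein metric

For two stationary laws, put
$$
\bar d(\mathbb P,\mathbb Q)=\inf\ \sup_{t\ge1}\ \Pr(X_t\ne X_t'),
$$
where the infimum is over all couplings of $X\sim\mathbb P$ and $X'\sim\mathbb Q$. This is Ornstein's metric for the Hamming cost; averaging a coupling over shifts recovers the usual definition by stationary couplings. Note that the coupled values must agree exactly.

If $\bar d(\mathbb P,\mathbb P_0)\le\epsilon$, then the two laws of $(X_{t_1},\dots,X_{t_j})$ are within $j\epsilon$ in total variation, for any times $t_1,\dots,t_j$. In particular, the stationary densities are within $\epsilon$, and
$$
\sup_{k\ge1}\ \mathbb E_0\big\|\mathbb P(X_{j+k}\in\cdot\,|X_{1:j})-\mathbb P_0(X_{j+k}\in\cdot\,|X_{1:j})\big\|\le(2j+1)\epsilon. \tag{3.1}
$$
For first order chains, the term with $j=k=1$ is half the average $L_1$ distance of [2].

The likelihood controls directly only the one-step error
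$$
h^2(\omega)=\mathbb E_0\,d_H^2\big(f_\omega(\cdot|X_{1-p:0}),f_0(\cdot|X_{1-q:0})\big).
$$
For regenerative mixtures this is enough.

***Theorem* 3.1.** If $P$ is supported on words of length at most $L$, then for every $k\ge1$,
$$
\bar d(\mathbb P_\omega,\mathbb P_0)\le216\,(pL+k)\,h(\omega)+20\,b(k).
$$

This is a quantitative, continuous-state relative of the finitely determined property of mixing Markov chains [6]; see also Marton [15]. A Poincaré inequality is known to bound total variation in terms of Donsker–Varadhan information [11]. Here only an averaged Hellinger error is available, so we use a different argument, based on a truncated ratio of the two stationary densities.

### 3.2. Posterior contraction

Let $A\ge1$ and $\epsilon_n\ge n^{-1/2}$. We consider the following conditions.

(**E**) $b(k)\le Ae^{-k/A}$ for every $k\ge1$.

(**T**) $\mathbb P_0(|X_1|>u)\le A\exp(-u^{1/A})$ for every $u>0$.

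(**K**) $K\big(\mathbb P_0^n,\int\mathbb P_\omega^n\,d\Pi(\omega)\big)\le n\epsilon_n^2$.

Condition (**E**) holds, for some $A$, for every geometrically ergodic chain. The left side of (**K**) is the cumulative Kullback–Leibler risk of the Bayesian one-step forecasts. The next theorem therefore says that the posterior learns the whole process almost as fast as it learns to predict one step.

***Theorem* 3.2.** For the prior (2.5), conditions (**E**), (**T**) and (**K**) imply
$$
\mathbb E_0\,\Pi^n\Big(\bar d(\mathbb P_\omega,\mathbb P_0)>\epsilon_n(\log n)^{2A+16}\Big)\lesssim\frac1{\log n}.
$$

## 4. Adaptive rates for smooth transition densities

Let $\beta>0$, and let $\underline\beta$ be the largest integer strictly below $\beta$. The $\beta$-Hölder norm is the maximum of the supremum norms of the derivatives of orders $0,\dots,\underline\beta$ and the $(\beta-\underline\beta)$-Hölder constants of those of order $\underline\beta$. As in [13], smoothness is imposed on the log density.

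(**S**) $f_0$ is positive, and for every $u\ge1$ the $\beta$-Hölder norm of $(x,y)\mapsto\log f_0(y|x)$ on $Q_u$ is at most $Au^A$.

Let $\mathscr M(q,\beta,A)$ be the class of stationary Markov laws of order $q$ that satisfy (**E**), (**T**) and (**S**). Every stable Gaussian vector autoregression with nonsingular innovations belongs to such a class. So does $X_t=\mu(X_{t-q:t-1})+\xi_t$ with standard normal errors, if $\mu$ has polynomially growing $\beta$-Hölder norms and $|\mu(x)|\le\rho\max_i|x_i|+C$ for some $\rho<1$. In that case (**E**) and (**T**) follow from standard drift arguments [16]. Such processes are in general neither reversible nor uniformly ergodic.

Put
$$
D=d(q+1),\qquad\rho_n=n^{-\beta/(2\beta+D)}.
$$

***Theorem* 4.1** (Adaptive contraction)**.** Let $\Pi$ be the prior (2.5). For every $q\ge1$, $\beta>0$ and $A\ge1$, there is a finite $t$ such that
$$
\sup_{\mathbb P_0\in\mathscr M(q,\beta,A)}\mathbb E_0\,\Pi^n\Big(\bar d(\mathbb P_\omega,\mathbb P_0)>\rho_n\log^tn\Big)\to0 .
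$$

***Theorem* 4.2** (Lower bound)**.** For every $q\ge1$, $\beta>0$ and sufficiently large $A$, there is $c>0$ such that
$$
\liminf_{n\to\infty}\ \inf_{\hat{\mathbb P}}\ \sup_{\mathbb P_0\in\mathscr M(q,\beta,A)}\mathbb P_0\big(\bar d(\hat{\mathbb P},\mathbb P_0)\ge c\rho_n\big)>0,
$$
where the infimum is over all estimators based on $X_{1:n}$.

For this class of processes, Theorem 4.1 supplies the prior asked for in [2], and it does so with an explicit stationary density and in a stronger metric. We have not optimized the power of the logarithm. The optimality concerns the law of the process; the density of a single observation, considered alone, can be estimated faster. Condition (**S**) excludes compactly supported chains, for which Theorem 3.2 remains available.

## 5. Proofs

### 5.1. Proofs for Section 2

#### 5.1.1. Proof of Theorem 2.1

Let $Y$ be the concatenation of independent words with law $W=P_\sigma$. Let $1=T_1<T_2<\cdots$ be the times at which the words start, and put $m=m(P)$. The sequence $(Y_t)_{t\ge T_j}$ is a copy of $Y$, so for bounded measurable $\chi$,
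$$
\mathbb E\sum_{t=T_j}^{T_{j+1}-1}\chi(Y_{t:t+k-1})=m\int\chi\,dS_W^k . \tag{5.1}
$$
Integrating out the last letter of $S_W^{k+1}$ clearly gives $S_W^k$. Integrating out the first letter replaces the range $1\le t<T_2$ in (2.1) by $1<t\le T_2$. The terms $t=1$ and $t=T_2$ have the same expectation, so this also gives $S_W^k$. Stationarity and the formula for the marginals follow.

For (2.4) we use a path argument in the spirit of [5]. Put $\psi_t=\psi(Y_{t:t+p-1})$ and $T=T_{p+1}$. The length of the first word and the variables $\psi_t$, $t<T_2$, are determined by the first $p$ words. The variable $\psi_T$ is independent of these words. For every constant $c$, (5.1) gives $\mathbb E\sum_{t<T_2}(\psi_t-c)^2\ge m\operatorname{Var}_\omega\psi$. Conditioning on $\psi_T$ and applying the Cauchy–Schwarz inequality, we get
$$
m\operatorname{Var}_\omega\psi\le\mathbb E\sum_{t<T_2}(\psi_t-\psi_T)^2\le L\cdot pL\cdot\mathbb E\sum_{t<T}(\psi_t-\psi_{t+1})^2 .
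$$
By (5.1) with $k=p+1$, the last expectation equals $pm\,\mathbb E_\omega\{\psi(X_{1:p})-\psi(X_{2:p+1})\}^2$. □

#### 5.1.2. Proof of Proposition 2.2

Let $W$ be the law of $\ell>p$ consecutive terms of the process. Then $S_W^{p+1}\ge(1-p/\ell)g_0$, so
$$
\|g^{p+1}_{W,\sigma}-g_0\|\le p/\ell+\|g_0*\phi_\sigma-g_0\|.
$$
For a large $\ell$ and all small $\sigma$, this is below $\epsilon/2$ and $L(\sigma)\ge\ell$. For each such $\sigma$, the law $W$ lies in the weak support of $\operatorname{DP}(\alpha,G_{L(\sigma)})$. On words of bounded length, weak convergence of $P$ implies pointwise convergence of $g^{p+1}_{P,\sigma}$, and hence $L_1$ convergence by Scheffé's lemma. The conditional prior probability given $\sigma$ is therefore positive, and we integrate over $\sigma$. □

### 5.2. Proofs for Section 3

#### 5.2.1. Proof of Theorem 3.1

Write $h=h(\omega)$, $b=b(k)$, $m=k+p-1$ and $Z_t=X_{t-p+1:t}$, so that $Z_m=X_{k:m}$. Let $\pi_0$ and $\pi$ be the densities of $Z_0$ under $\mathbb P_0$ and $\mathbb P_\omega$. Note that $\pi>0$.

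***Lemma* 5.1.** $\|\pi-\pi_0\|\le135mh+78pLh+18b$.

*Proof.* Let $\lambda\in(0,\infty)$ be a median of $\pi_0/\pi$ under $\pi_0$. Put
$$
\mu=\lambda\pi,\qquad u=\pi_0/\mu,\qquad\psi=\min(u,2).
$$
On $\mathbb R^{d(p+1)}$, regard $u$ and $\psi$ as functions of the first $p$ letters, and put $\Delta=\psi(x_{1:p})-\psi(x_{2:p+1})$. Let $g=\lambda g^{p+1}_{P,\sigma}$, let $g_1=ug=\pi_0f_\omega$, and let $g_0$ be the true density of $X_{1:p+1}$. Marginalization does not increase the Hellinger distance, so $d_H(g_1,g_0)\le h$, whether or not $p\ge q$.

*Step 1: $\Delta$ is small.* The two $p$-letter marginals of $g$ agree, so $\int\psi\Delta\,g=\frac12\int\Delta^2g$. Where $u>2$ we have $0\le\Delta\le2$, and hence $\Delta\ge\Delta^2/2$. Since $u=\psi+(u-2)_+$ and $1+(u-2)_+\ge(1+u)/3$,
$$
\int\Delta\,g_1\ge\frac12\int\{1+(u-2)_+\}\Delta^2g\ge\frac{\mathcal D^2}6,\qquad\text{where }\ \mathcal D^2=\int\Delta^2(g+g_1).
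$$
On the other hand, $\int\Delta\,g_0=0$ by stationarity. The identity
$$
g_1-g_0=2\sqrt{g_1}(\sqrt{g_1}-\sqrt{g_0})-(\sqrt{g_1}-\sqrt{g_0})^2
$$
and $|\Delta|\le2$ then give $\int\Delta\,g_1\le2\mathcal Dh+2h^2$. Thus $\mathcal D^2\le12\mathcal Dh+12h^2$, and
$$
\mathcal D\le13h,\qquad\Big(\int\Delta^2g_0\Big)^{1/2}\le\mathcal D+2h\le15h. \tag{5.2}
$$

*Step 2: $\psi$ is nearly constant under both laws.* By (5.2) and telescoping, $\mathbb E_0|\psi(Z_0)-\psi(Z_m)|\le15mh$. For independent $Z,Z'$ with density $\pi_0$, it follows that $\mathbb E|\psi(Z)-\psi(Z')|\le\eta:=15mh+2b$. Since $1$ is a median of $\psi$ under $\pi_0$,
$$
\int|\psi-1|\,\pi_0\le\eta. \tag{5.3}
$$
Put $c=\int\psi\,\pi$ and $\zeta=13pLh$. Multiplying (2.4) by $\lambda$ and using (5.2) gives
$$
\int(\psi-c)^2\mu\le\zeta^2. \tag{5.4}
$$

*Step 3: the two constants agree.* We show that $\|\pi-\pi_0\|\le9\eta+6\zeta$, which is the assertion. We may assume $\eta\le1/8$.

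On $B=\{|\psi-1|\le1/2\}$ we have $\frac23\pi_0\le\mu\le2\pi_0$, and $\pi_0(B)\ge3/4$ by (5.3). Hence $\lambda\ge\mu(B)\ge1/2$. By (5.3) and (5.4),
$$
|c-1|\,\mu(B)\le\int_B|\psi-1|\mu+\int_B|\psi-c|\mu\le2\eta+\zeta\sqrt{\mu(B)},
$$
so $|c-1|\le4\eta+\sqrt2\zeta$. Also $\int|\psi-c|\pi\le\zeta/\sqrt\lambda\le\sqrt2\zeta$. Therefore $\int|\psi-1|\pi\le\xi:=4\eta+3\zeta$.

Next, $\lambda c=\int\psi\mu\ge\pi_0(\psi<2)\ge1-\eta$ and $c\le1+\xi$, so $\lambda\ge1-\eta-\xi$. Since $\pi_0\ge\lambda\psi\pi$,
$$
\|\pi-\pi_0\|\le\int(1-\lambda\psi)_+\pi\le(1-\lambda)_++\int(1-\psi)_+\pi\le\eta+2\xi=9\eta+6\zeta. \qquad\square
$$

*Proof of Theorem 3.1.* Put $v=\|\pi-\pi_0\|$. Compare the true conditional law of $X_{1:m}$ given the past with the law of $m$ steps of the model started from $Z_0$. Replacing one transition at a time shows that their expected total variation distance is at most $mh$.

Let $\mathsf M(z,\cdot)$ be the law of $Z_m$ given $Z_0=z$ under the model. The true conditional law of $Z_m$ given the past is within $b$ of $\pi_0$ on average. Hence
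$$
\int\|\mathsf M(z,\cdot)-\pi_0\|\,\pi(z)\,dz\le v+\mathbb E_0\|\mathsf M(Z_0,\cdot)-\pi_0\|\le v+mh+b. \tag{5.5}
$$

We couple $X\sim\mathbb P_0$ and $X'\sim\mathbb P_\omega$ in blocks of length $m$, starting with a maximal coupling of $Z_0$ and $Z_0'$. Suppose that both processes have been constructed up to time $jm$.

- If $Z_{jm}=Z'_{jm}$, couple the conditional laws of the next $m$ letters maximally.
- Otherwise, couple the conditional laws of $Z_{(j+1)m}$ and $Z'_{(j+1)m}$ maximally, and draw the intermediate letters from their conditional laws.

Each process follows its own transition law, so the marginal laws are correct.

The probability that the first case occurs and the new blocks differ is at most $mh$. By (5.5), the probability that the second case occurs and the new endpoints differ is at most $v+mh+2b$. Thus $\Pr(Z_{jm}\ne Z'_{jm})\le v+2mh+2b$ for every $j\ge0$. Consequently $\Pr(X_t\ne X_t')\le v+3mh+2b$ for every $t\ge1$. Lemma 5.1 and $m\le pL+k$ finish the proof. □

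#### 5.2.2. Proof of Theorem 3.2

Since $\bar d\le1$, we may assume that $n$ is large and $\epsilon_n\le1/\log n$. Put
$$
r=\lceil\log^3n\rceil,\qquad R=(\log n)^{2A},\qquad M=\lceil n\epsilon_n^2\log n\rceil.
$$
Then $\log n\le M\le2n/\log n$, and $\mathbb P_0(X_1\notin Q_R)$ is negligible by (**T**).

We use the stick-breaking representation $P=\sum_iw_i\delta_{\theta_i}$, where $w_i=V_i\prod_{j<i}(1-V_j)$ and the $V_i$ are independent $\operatorname{Beta}(1,\alpha)$. The weights and atoms are regarded as part of $\omega$.

***Lemma* 5.2.** There is a set $\Omega_n$ with $\Pi(\Omega_n^c)\le e^{-2M}$ on which $p\le L(\sigma)\le r$. It has a measurable partition into $N$ cells, with $\log N\lesssim r^4R^2M\log n$, such that any $\omega,\omega'$ in one cell have the same order and
$$
\sup_{x\in Q_R}d_H^2\big(f_\omega(\cdot|x),f_{\omega'}(\cdot|x)\big)\le1/n. \tag{5.6}
$$

*Proof.* For a large constant $C_0$, put $H_1=\lceil C_0rM\rceil$ and $H=\lceil r^3R^2M\rceil$. Define $\Omega_n$ by the following requirements.

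(a) $e^{-C_0M}\le\sigma^{-2}\le C_0M$.

(b) $\min_{i\le j}w_i\ge e^{-(1+2/\alpha)j}$ for $j\in\{H_1,H\}$, and $\sum_{i>H}w_i\le e^{-H/(2\alpha)}$.

(c) Some $\theta_{i^*}$ with $i^*\le H_1$ is a single letter in $Q_1$, and all letters of $\theta_1,\dots,\theta_H$ lie in $Q_n$.

Gamma tail bounds show that (a) fails with probability at most $e^{-3M}$. Under (a), we have $\sigma^{-2}\le n$ and $L(\sigma)\le r$.

The variables $-\log(1-V_i)$ are exponential with rate $\alpha$. The sum of the first $j$ of them lies in $[j/(2\alpha),2j/\alpha]$ except with probability $2e^{-cj}$. Also $\Pr(\min_{i\le j}V_i<e^{-j})\lesssim je^{-j}$. So (b) fails with probability at most $e^{-3M}$.

Given a $\sigma$ satisfying (a), requirement (c) fails with probability at most $(1-c/r)^{H_1}+2dHre^{-n^2/2}\le e^{-3M}$. This proves the bound on $\Pi(\Omega_n^c)$.

Next, let $I=(i_1,\dots,i_{p+1},t)$ range over indices with $t\le\ell(\theta_{i_1})$. Let $z_{I,1},\dots,z_{I,p+1}$ be the letters in positions $t,\dots,t+p$ of the concatenation of $\theta_{i_1},\dots,\theta_{i_{p+1}}$. Then
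$$
f_\omega(y|x)=\frac{\sum_Ia_I(x)\phi_\sigma(y-z_{I,p+1})}{\sum_Ia_I(x)},\qquad a_I(x)=\prod_{j=1}^{p+1}w_{i_j}\cdot\exp\Big(-\sum_{j=1}^p\frac{|x_j-z_{I,j}|^2}{2\sigma^2}\Big).
$$
For $x\in Q_R$, the term $I=(i^*,\dots,i^*,1)$ is at least $\exp(-Cr^2R^2M)=e^{-o(H)}$. The terms with some $i_j>H$ sum to at most $r(r+1)e^{-H/(2\alpha)}$. Deleting them from both sums therefore changes $f_\omega(\cdot|x)$ by at most $n^{-2}$ in total variation.

Partition $\Omega_n$ by fixing $p$ and the lengths of $\theta_1,\dots,\theta_H$, and by confining each of the following to an interval of length $n^{-5}$: $\log\sigma$, the numbers $\log w_1,\dots,\log w_H$, and the coordinates of $\theta_1,\dots,\theta_H$. Each of these $O(Hr)$ quantities has a range of length $O(n^2)$. Hence $\log N\lesssim Hr\log n$.

Within a cell, every retained $\log a_I(x)$ varies by $O(rn^{-2})$, because the exponent in $a_I(x)$ and its derivatives are $O(rn^3)$. Every retained normal density varies by $O(n^{-4})$ in total variation. The transition densities thus vary by $O(rn^{-2})$, which gives (5.6). □

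*Proof of Theorem 3.2.* Let $\Lambda_i(\omega)$ be the ratio of the densities of $X_{1:i}$ under $\mathbb P_\omega$ and $\mathbb P_0$. Put $I_i(B)=\int_B\Lambda_i\,d\Pi$, and let $I_n$ be the integral of $\Lambda_n$ over the whole parameter space.

By (**K**) and $\mathbb E_0I_n\le1$, we have $\mathbb E_0\log^+(1/I_n)\le n\epsilon_n^2+1$. Hence
$$
\mathbb P_0(I_n<e^{-M})\le2/\log n. \tag{5.7}
$$
Lemma 5.2 gives $\mathbb E_0[\Pi^n(\Omega_n^c);\,I_n\ge e^{-M}]\le e^{-M}$.

Put $\delta^2=\epsilon_n^2r^5R^2\log^3n$ and $J=\lfloor n/(2r)\rfloor$. Then
$$
M+\log N=o(J\delta^2). \tag{5.8}
$$
Intersect the cells with $\{h>\delta\}$ and discard the intersections of prior mass zero. For each remaining set $B$, choose $\omega_B\in B$. Regard all transition densities as functions of the last $r$ letters, write $Z_i=X_{i-r+1:i}$, and put
$$
\gamma_B(z)=\tfrac14d_H^2\big(f_{\omega_B}(\cdot|z),f_0(\cdot|z)\big)1\{z\in Q_R\}.
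$$
Then $0\le\gamma_B\le1/2$ and $\mathbb E_0\gamma_B(Z_r)\ge\delta^2/5$.

We now apply Walker's martingale argument [24], as in [2]. For $i\ge r$,
$$
\frac{I_{i+1}(B)}{I_i(B)}=\frac{\bar f_i(X_{i+1}|Z_i)}{f_0(X_{i+1}|Z_i)},
$$
where $\bar f_i$ is the mean of $f_\omega$ under $\Pi^i$ conditioned on $B$. If $Z_i\in Q_R$, then (5.6) and convexity give $d_H^2(\bar f_i(\cdot|Z_i),f_{\omega_B}(\cdot|Z_i))\le1/n$. Therefore, for every value of $Z_i$,
$$
\mathbb E_0\Big[\sqrt{I_{i+1}(B)/I_i(B)}\,\Big|\,X_{1:i}\Big]=1-\tfrac12d_H^2\big(\bar f_i(\cdot|Z_i),f_0(\cdot|Z_i)\big)\le e^{-\gamma_B(Z_i)+1/n}.
$$
Iterating this inequality yields
$$
\mathbb E_0\Big[\sqrt{I_n(B)}\,\exp\sum_{i=r}^{n-1}\gamma_B(Z_i)\Big]\le e. \tag{5.9}
$$

The law of $(Z_r,Z_{3r},\dots,Z_{(2J-1)r})$ is within $Jb(r)$ of a product law in total variation. Let $E$ be the event that $\sum_{i=r}^{n-1}\gamma_B(Z_i)\ge J\delta^2/10$ for all $B$. The multiplicative Chernoff bound and a union bound, both applied under the product law, give
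$$
\mathbb P_0(E^c)\le Jb(r)+Ne^{-J\delta^2/40}.
$$
This is negligible by (**E**) and (5.8).

A probability is at most its square root, so (5.9) gives
$$
\mathbb E_0\big[\Pi^n(\Omega_n\cap\{h>\delta\});\,E,\ I_n\ge e^{-M}\big]\le e^{M/2}Ne^{1-J\delta^2/10},
$$
which is also negligible. Finally, on $\Omega_n\cap\{h\le\delta\}$, Theorem 3.1 with $k=r$ gives
$$
\bar d(\mathbb P_\omega,\mathbb P_0)\lesssim r^2\delta+b(r)\lesssim\epsilon_n(\log n)^{2A+15}.
$$
Together with (5.7), this proves the theorem. □

### 5.3. Proofs for Section 4

Let $\mathbb P_0\in\mathscr M(q,\beta,A)$, let $k=q+1$, and let $g_0$ be the true density of $X_{1:k}$. Until the end of the proof of Theorem 4.1, $n$ is large and
$$
\sigma=n^{-1/(2\beta+D)},\qquad L=L(\sigma)\asymp\log^3n,\qquad R=(\log n)^{2A}.
$$
Thus $\sigma^\beta=\rho_n$ and $\sigma^{-D}=n\rho_n^2$.

Approximating $g_0$ directly by a normal mixture would not preserve the equality of its marginals. We approximate the law of a whole regeneration block instead. Although this law lives in a space of growing dimension, the number of atoms needed will be governed by $D$.

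***Lemma* 5.3.** If $m(W)<\infty$ and $W'$ is supported on words of length at most $L'$, then
$$
d_H^2(S_W^k,S_{W'}^k)\le4kL'\,d_H^2(W,W')+4\int_{\ell>L'}\ell\,dW .
$$

*Proof.* The measure $m(W)S_W^k$ is the image, under a fixed map, of the product of $W^{\otimes k}$ and counting measure, restricted to $\{t\le\ell(\theta_1)\}$. The squared Hellinger distance between $m(W)S_W^k$ and $m(W')S_{W'}^k$ is therefore at most
$$
\int\ell(\theta_1)\Big(\sqrt{dW^{\otimes k}}-\sqrt{dW'^{\otimes k}}\Big)^2\le kL'\,d_H^2(W,W')+\int_{\ell>L'}\ell\,dW.
$$
In any normed space, the unit vectors in the directions of $u$ and $v$ are within $2\|u-v\|/\|u\|$. Since $m(W)\ge1$, normalization at most doubles the Hellinger distance. □

***Lemma* 5.4.** There is a law $W_0$ on words, with lengths divisible by $q$, that has the following properties.

(i) $S_{W_0}^j=\mathbb P_0^j$ for every $j$.

(ii) $W_0(\ell>j)\lesssim e^{-c\sqrt j}$ for a constant $c>0$.

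(iii) On words of each admissible length $\ell$, $W_0$ has a positive density. Its logarithm is a sum of at most $\ell+1$ functions, each depending on at most $2dq$ coordinates and satisfying the Hölder bound in (**S**) with $A$ replaced by a larger constant.

*Proof.* We apply Nummelin splitting [18] with a smooth minorant. The blocks $U_j=X_{(j-1)q+1:jq}$ form a first order chain. Its transition density $F(u,u')$ is a product of $q$ factors $f_0$.

With $V(u)=qA(1+|u|^2)^{\lceil A\rceil}$, condition (**S**) gives $F(u,u')\ge e^{-V(u)-V(u')}$. Choose a probability density $\nu$ and a function $s$, both proportional to $e^{-V}$, such that
$$
s(u)\nu(u')=\tfrac12e^{-V(u)-V(u')}.
$$
Given the chain, draw independent marks $\xi_j\in\{0,1\}$ with success probabilities $s(U_j)\nu(U_{j+1})/F(U_j,U_{j+1})$. The marked process is stationary, and $\kappa=\Pr(\xi_0=1)=\mathbb E_0s(U_0)\gtrsim1$ by (**T**).

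For $j\ge2$, considering only the marks at $j,2j,\dots,j^2$ and using (**E**) gives
$$
\Pr(\xi_1=\dots=\xi_{j^2}=0)\le(1-\kappa)^j+jb(j-1)\lesssim e^{-cj}. \tag{5.10}
$$
In particular, successes occur infinitely often in both directions.

After a success, the next block has density $\nu$ and is independent of the past. Hence, given $\xi_0=1$, cutting $X_1,X_2,\dots$ after each successful block produces independent words with a common law $W_0$. On words of $j$ blocks, its density is
$$
\nu(u_1)\prod_{i<j}\{F(u_i,u_{i+1})-s(u_i)\nu(u_{i+1})\}\;s(u_j).
$$
We have $\log(F-s\nu)=\log F+\log(1-e^\chi)$, where $\chi=\log(s\nu/F)\le-\log2$. The function $\chi\mapsto\log(1-e^\chi)$ has bounded derivatives of all orders on this half-line, which proves (iii). Dividing (5.10) by $\kappa$ proves (ii).

For (i), let $\tau=\min\{i\ge1:\xi_i=1\}$. Decomposing according to the last success at a nonpositive time gives Kac's formula: for $\Psi\geq0$,
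$$
\mathbb E_0\Psi(U_1,U_2,\dots)=\kappa\,\mathbb E\Big[\sum_{i=1}^\tau\Psi(U_i,U_{i+1},\dots)\,\Big|\,\xi_0=1\Big].
$$
The choice $\Psi=1$ gives $m(W_0)=q/\kappa$. The choice $\Psi=q^{-1}\sum_{t=1}^q1\{X_{t:t+j-1}\in B\}$ then gives (i). □

The next lemma carries the iterative bias correction of Kruijer, Rousseau and van der Vaart [13], and the moment matching of Ghosal and van der Vaart [8], over to laws on words.

***Lemma* 5.5.** There is a law $P^*$ with $\tilde O(\sigma^{-D})$ atoms, each of length at most $L$ and with letters in $Q_{R+1}$, such that $d_H(g^k_{P^*,\sigma},g_0)=\tilde O(\sigma^\beta)$.

*Proof.* Call a word *bad* if it is longer than $L$ or has a letter outside $Q_R$. By Lemma 5.4(ii), $\int_{\ell>L}\ell\,dW_0$ is negligible. By Lemma 5.4(i), the expected number of letters outside $Q_R$ is $m(W_0)\mathbb P_0(X_1\notin Q_R)$. So $W_0(\mathrm{bad})$ is negligible.

*Step 1: deconvolution.* Fix an admissible length $\ell\le L$, and let $w$ be the density of $W_0$ on $\mathbb R^{d\ell}$. All bounds below are uniform in $\ell$.

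Put $j_0=\underline\beta^2+1$, and let $x\in Q_{R+3}$ and $v\in Q_{j_0\sigma\log n}$. Expanding each summand in Lemma 5.4(iii) gives
$$
\log w(x+v)-\log w(x)=T_x(v)+\tilde O(\sigma^\beta).
$$
Here $T_x$ is a polynomial of degree at most $\underline\beta$ without constant term, and $T_x(v)=\tilde O(\sigma)$. Since $\underline\beta+1\ge\beta$, it follows that
$$
\frac{w(x+v)}{w(x)}=\sum_{i=0}^{\underline\beta}\frac{T_x(v)^i}{i!}+\tilde O(\sigma^\beta)=1+o(1). \tag{5.11}
$$
The sum is a polynomial in $v$ of degree less than $j_0$.

Let $\mathsf C$ be convolution with the $N(0,\sigma^2I)$ law conditioned on $Q_{\sigma\log n}$. The operator $1-\mathsf C$ annihilates constants and lowers the degree of every other polynomial. For $1\le i\le j_0$, the operator $(1-\mathsf C)^i$ is convolution with a signed measure on $Q_{j_0\sigma\log n}$ whose total variation is at most $2^i$. By (5.11), on $Q_{R+3}$,
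$$
(1-\mathsf C)^iw=o(1)\,w\quad(1\le i\le j_0),\qquad(1-\mathsf C)^{j_0}w=\tilde O(\sigma^\beta)\,w.
$$
Define
$$
w^\circ=1_{Q_{R+1}}\sum_{i=0}^{j_0-1}(1-\mathsf C)^iw.
$$
This function is nonnegative. On $Q_R$,
$$
\mathsf Cw^\circ=w-(1-\mathsf C)^{j_0}w=\{1+\tilde O(\sigma^\beta)\}w.
$$
Moreover, $\mathsf Cw^\circ$ vanishes outside $Q_{R+2}$, so (5.11) gives $0\le\mathsf Cw^\circ\le2w$ everywhere.

Collect the functions $w^\circ$, over all admissible $\ell\le L$, into one measure $W^\circ$. Then
$$
d_H^2(\mathsf CW^\circ,W_0)\le\tilde O(\sigma^{2\beta})+W_0(\mathrm{bad}).
$$
Normalizing $W^\circ$ to a probability $P'$ at most doubles this distance. Replacing $\mathsf C$ by full normal convolution has a negligible effect. Hence $d_H(P'_\sigma,W_0)=\tilde O(\sigma^\beta)$, and Lemmas 5.3 and 5.4 give
$$
d_H(g^k_{P',\sigma},g_0)=\tilde O(\sigma^\beta). \tag{5.12}
$$

*Step 2: discretization.* Partition $Q_{R+1}\subset\mathbb R^d$ into $\tilde O(\sigma^{-d})$ cubes of side at most $\sigma$. Let $\mathscr V$ be the space of functions that are polynomials of degree less than $j_1=\lceil\log n\rceil$ on each cube. Its dimension is $\tilde O(\sigma^{-d})$. Consider the functions
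$$
\theta\mapsto1\{\ell(\theta)=l\}\prod_{i=1}^j\psi_i(z_{t+i-1}), \tag{5.13}
$$
where $1\le j\le k$, $t\ge1$, $t+j-1\le l\le L$, and the $\psi_i$ belong to a fixed basis of $\mathscr V$. There are $\tilde O(\sigma^{-D})$ of them. By Carathéodory's theorem, there is a law $P^*$ with $\tilde O(\sigma^{-D})$ atoms, of length at most $L$ and with letters in $Q_{R+1}$, that gives them the same integrals as $P'$.

Since $1\in\mathscr V$, the two laws have the same length distribution. Now integrate $\prod_{i\le k}\psi_i(y_i)$, with $\psi_i\in\mathscr V$, against (2.1). Split the expectation according to $t$ and the lengths of the first $k$ words. By independence, each term factors into integrals of linear combinations of the functions (5.13). Thus $S^k_{P^*}$ and $S^k_{P'}$ give the same integral to every such product.

Fourier inversion bounds every $j$th derivative of $\phi$ in a unit direction by $\sqrt{j!}$. By Taylor's theorem, for each $x$ the function $y\mapsto\phi_\sigma(x-y)$ is uniformly within $\sigma^{-d}d^{j_1/2}/\sqrt{j_1!}$ of an element of $\mathscr V$. This bound is negligible. By (2.2), the difference $g^k_{P^*,\sigma}-g^k_{P',\sigma}$ is then uniformly negligible. Both densities have negligible mass outside $Q_{R+2}$, so their $L_1$ distance is negligible as well. The lemma follows from (5.12). □

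***Lemma* 5.6.** There is a set $B$ of parameters $(\sigma',q,P)$ such that $-\log\Pi(B)=\tilde O(n\rho_n^2)$ and $K(g_0,g^k_{P,\sigma'})=\tilde O(\rho_n^2)$ uniformly on $B$.

*Proof.* Let $U$ be uniform on the one-letter words at the centers of the cubes in Step 2 above. There are fewer than $n$ of them. Put $P^\dagger=(1-1/n)P^*+U/n$.

Partition the words of each length into cubes of side $n^{-3}$, and let $B_1,\dots,B_N$ be the cubes charged by $P^\dagger$. Then $N=\tilde O(\sigma^{-D})<n$. Define $B$ by requiring order $q$, a bandwidth $\sigma'\in[\sigma-n^{-3},\sigma]$, and
$$
P(B_j)\ge(1-n^{-2})P^\dagger(B_j),\qquad j=1,\dots,N. \tag{5.14}
$$
For these bandwidths, $q\le L\le L(\sigma')\le2L$.

*Prior mass.* The conditions on the order and the bandwidth have probability at least $n^{-C}e^{-C\sigma^{-2}}$, and $\sigma^{-2}\le\sigma^{-D}$.

For (5.14) we use a version of the Dirichlet estimate in [7]. Given $\sigma'$, write $P(B_j)=\Gamma_j/\sum_{i=0}^N\Gamma_i$ with independent gamma variables, where the index $0$ corresponds to the complement of $\bigcup_jB_j$. For $j\ge1$, the shape $\alpha_j=\alpha G_{L(\sigma')}(B_j)$ satisfies $\alpha_j\le1$ and $-\log\alpha_j=\tilde O(1)$. The density of $\Gamma_j$ on $(0,2]$ is therefore at least $e^{-2}\alpha_j/2$. Also $\Pr(\Gamma_0\le n^{-3})\gtrsim n^{-3\alpha}$.

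The event that $\Gamma_0\le n^{-3}$ and $0\le\Gamma_j-P^\dagger(B_j)\le n^{-3}$ for all $j\geq1$ thus has probability $\exp\{-\tilde O(N)\}$. It implies (5.14), which proves the bound on $\Pi(B)$.

*Hellinger distance.* Fix a parameter in $B$ and write $g=g^k_{P,\sigma'}$. By (5.14), $P$ and $P^\dagger$ can be coupled to lie in the same cube with probability at least $1-n^{-2}$. Hence
$$
\|P_{\sigma'}-P^*_\sigma\|\lesssim n^{-1}+Ln^{-3}/\sigma\lesssim n^{-1}.
$$
Lemmas 5.3 and 5.5 give $d_H^2(g,g_0)=\tilde O(\rho_n^2)$.

*Kullback–Leibler divergence.* Retaining only one-letter words in (2.2) gives
$$
g(x)\ge\frac1{2L}\prod_{i=1}^k\int_{\ell=1}\phi_{\sigma'}(x_i-z)\,dP(z).
$$
By (5.14), every point of $Q_R\subset\mathbb R^d$ has $P$-mass at least $n^{-2}/2$ within distance $O(\sigma)$. For $x\notin Q_R$, we use the mass near the origin and $\sigma'^{-2}\le n$. This gives
$$
g(x)\ge n^{-C}\exp\big(-n|x|^21\{x\notin Q_R\}\big).
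$$

For an upper bound on $g_0$, let $(x,y)\in Q_u$ with $u\ge1$. By (**S**), $\log f_0(\cdot|x)$ changes by at most $1$ on a ball of radius $cu^{-A/\min(\beta,1)}$ about $y$. Since $f_0(\cdot|x)$ integrates to one, $f_0(y|x)\lesssim u^C$. The density $g_0$ is the expectation, over the preceding $q$ letters, of a product of $k$ such factors. By (**T**), $g_0(x)\lesssim(1+|x|)^C$. Consequently
$$
\log^+(g_0/g)(x)\lesssim\log n+n|x|^21\{x\notin Q_R\}.
$$
We now use the inequality $u\log u-u+1\lesssim(1+\log^+u)(\sqrt u-1)^2$, and the fact that $(\sqrt{g_0}-\sqrt g)^2\le g_0$ where $g_0>g$. These give
$$
K(g_0,g)\lesssim d_H^2(g_0,g)\log n+n\int_{Q_R^c}|x|^2g_0(x)\,dx.
$$
The last term is negligible by (**T**). □

#### 5.3.1. Proof of Theorem 4.1

Consider two stationary Markov laws of order $q$, and let $K_j$ be the divergence between their $j$-letter marginals. For $n>q$, the chain rule gives
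$$
K_n=K_q+(n-q)(K_{q+1}-K_q)\le nK_{q+1}. \tag{5.15}
$$
With $B$ as in Lemma 5.6, Jensen's inequality yields
$$
K\Big(\mathbb P_0^n,\int\mathbb P_\omega^n\,d\Pi\Big)\le-\log\Pi(B)+\sup_{\omega\in B}K(\mathbb P_0^n,\mathbb P_\omega^n)=\tilde O(n\rho_n^2).
$$
Thus (**K**) holds for large $n$ with $\epsilon_n=\rho_n\log^Cn$. All constants are uniform over $\mathscr M(q,\beta,A)$, and Theorem 3.2 gives the result. □

#### 5.3.2. Proof of Theorem 4.2

We use the standard many-hypotheses argument, with perturbations that preserve stationarity. Let $\psi$ be a nonzero smooth function with compact support in $(0,1)$ and integral zero. Put $1/\delta=\lceil n^{1/(2\beta+D)}\rceil$. For signs $\xi_j$ indexed by $j\in\{0,\dots,1/\delta-1\}^D$, define on $\mathbb R^D$
$$
g_\xi(v)=\phi(v)+a\delta^\beta\sum_j\xi_j\prod_{i=1}^D\psi(v_i/\delta-j_i).
$$
For a small fixed $a>0$, we have $1/2\le g_\xi/\phi\le3/2$. Both $q$-letter marginals of $g_\xi$ are standard normal, so $g_\xi$ defines a stationary Markov law $\mathbb P_\xi$ of order $q$.

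These laws belong to $\mathscr M(q,\beta,A)$ when $A$ is large. Condition (**T**) is immediate. Condition (**S**) holds because the perturbation is supported in $[0,1]^D$ and has bounded $\beta$-Hölder norm. The transition density is at least $\phi(y)/2$, which gives a $q$-step Doeblin condition and hence (**E**).

By (5.15) and the chi-square bound on the divergence,
$$
K(\mathbb P_\xi^n,\mathbb P_{\xi'}^n)\lesssim na^2\delta^{2\beta}\le a^2\delta^{-D}.
$$
The Varshamov–Gilbert lemma provides $\exp(c\delta^{-D})$ sign vectors, any two of which differ in at least one eighth of their entries. For any two of these, $\|g_\xi-g_{\xi'}\|\gtrsim a\delta^\beta$. If $a$ is small enough, Fano's inequality shows that every estimator of the law of $X_{1:q+1}$ has, for some $\xi$, a total variation error at least a constant multiple of $\rho_n$ with probability bounded away from zero. Since $\|\hat{\mathbb P}^{q+1}-\mathbb P_\xi^{q+1}\|\le(q+1)\,\bar d(\hat{\mathbb P},\mathbb P_\xi)$, the theorem follows. □
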